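# NONLINEAR PROGRAMS WITH BOUNDS AND QUALIFIED LINEARIZATIONS: THE FEASIBLE SET IS A CURVED SIMPLE POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which feasible sets are compatible with a hypothesis used by Bonnans and Launay in the analysis of sequential quadratic programming: each linearization of the constraints is feasible and has linearly independent active gradients at all its solutions. Let the constraints be of class $C^\infty$ and include lower and upper bounds on all variables. If the hypothesis holds throughout the box, then a diffeomorphism of $\mathbb R^n$ carries any one of these linearized feasible sets onto the true feasible set and preserves active sets. No convexity is assumed. Conversely, every image of a simple polytope under a diffeomorphism of $\mathbb R^n$ that lies in the interior of the box arises in this way. For a component of dimension $m\ge1$ whose active gradients are independent, it suffices that the hypothesis hold on that component outside a set of zero $(m-1)$-dimensional measure. If linear independence is weakened to the Mangasarian–Fromovitz condition, or if the bounds are replaced by a ball constraint, then every compact contractible smooth manifold occurs up to homeomorphism, given enough variables.

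**Key words.** nonlinear programming, sequential quadratic programming, constraint qualification, simple polytope, manifold with corners, Newton flow

**AMS subject classifications.** 90C30, 90C55, 57R55, 52B11

## 1. Introduction.

**1.1. The family of linearized constraints.** This paper is concerned with the constraints of the nonlinear program

$$(P)\qquad \min f(x)\ ;\ g(x)\ll0 .$$

Here $g:\mathbb R^n\to\mathbb R^p$ is smooth, which will always mean $C^\infty$. As in [1], the indices are split into two sets $I$ and $J$, and $z\ll0$ stands for $z_I\le0$, $z_J=0$. Let $F$ be the feasible set and $m:=n-|J|$. We put

$$\ell(x,d):=g(x)+g'(x)d,\qquad D(x):=\{d\ ;\ \ell(x,d)\ll0\},$$

$$I(x,d):=\{i\in I\ ;\ \ell_i(x,d)=0\},\qquad I(x):=I(x,0).$$

A sequential quadratic programming method chooses its displacement at $x$ in the polyhedron $D(x)$. Proofs of global convergence either suppose that the subproblems behave well (Han [7]) or modify them (Burke and Han [3]). Bonnans and Launay [1, hypothesis (8)] suppose that, at every $x$,

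$$(Q)\qquad D(x)\ne\emptyset,\ \text{ and }\ g'_{I(x,d)\cup J}(x)\text{ is onto for all }d\in D(x).$$

They also need bounded iterates and displacements, and point out that bounds on the variables provide this. We say that $(P)$ *has bounds* if its inequalities include $a-x\le0$ and $x-b\le0$, where $a<b$ componentwise. We then write $X:=[a,b]$, so that $x+D(x)\subset X$.

The authors of [1] grant that $(Q)$ looks strong, and in applications they expect it only in the region visited by the iterates. We ask how strong it is. *Which sets can be described by constraints that have bounds and satisfy $(Q)$ on $X$?*

The disc $x_1^2+x_2^2\le1$ is a first test. It satisfies $(Q)$ at every point of the plane. Once we add the redundant bounds $-2\le x_i\le2$, $(Q)$ fails at the points of the circle whose tangent passes through a corner of the box. One might hope to repair this by moving the bounds or by describing the disc with other functions. We will see that no such repair exists.

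**1.2. Local structure.** At a point $x\in F$, $(Q)$ implies the usual condition

$$(LI)\qquad g'_{I(x)\cup J}(x)\text{ is onto.}$$

Let $C$ be a compact connected component of $F$ on which $(LI)$ holds. Near each point of $C$ the active constraints are part of a coordinate system. Hence $C$ is open in $F$ and is an $m$-dimensional manifold with corners (see [10]). Its faces are the connected components of the sets

$$C_A:=\{x\in C\ ;\ A\subset I(x)\},\qquad A\subset I.$$

It is *nice*, i.e., a face of codimension $k$ lies in exactly $k$ faces of codimension one. Its corners are rounded by passing, for small $\delta>0$, to

$$C^\delta:=\{x\in C\ ;\ \beta(x)\ge\delta\},\qquad \beta:=\prod_{i\in I}(-g_i).\tag{1}$$

To record the combinatorics of a linearization we define its *pattern*

$$K(x):=\{A\subset I\ ;\ A\subset I(x,d)\text{ for some }d\in D(x)\}.$$

A *basis* is a subset of $I$ with $m$ elements. We call $x$ *regular* if $(Q)$ holds at $x$ and $D(x)$ is bounded. The words pattern and regular will be applied in the same way to any linear system $z+Gd\ll0$.

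If $x$ is regular, then $D(x)$ is a *simple* polytope of dimension $m$: each vertex lies in exactly $m$ facets. Its nonempty faces are the sets $\{d\in D(x)\ ;\ A\subset I(x,d)\}$, $A\in K(x)$. These sets are distinct, because active constraints with independent gradients can be released one at a time. Every face has a vertex, so every member of $K(x)$ is contained in a basis that belongs to $K(x)$.

**1.3. Global structure.** Constraint qualifications make a compact feasible set stable under perturbation of the data (Guddat, Jongen, and Rückmann [6]). For regularity hypotheses imposed at all values of a parameter, see also Jiang et al. [9]. Stability arguments compare the sets $D(x)$ with each other. They do not compare them with $F$, which is not a member of this family.

Several recent papers derive the shape of a solution set from a global first-order hypothesis. Thoma, Shen, and He [17] give conditions under which the sublevel sets of an invex function are connected. The closest work is that of Boumal, Criscitiello, and Rebjock [2], extended by Sontag [16]. It shows that the minimizers of a smooth globally Polyak–Łojasiewicz function on $\mathbb R^n$ form a contractible manifold, and that every contractible manifold without boundary occurs. A change of variables to the quadratic model exists exactly when this manifold is diffeomorphic to a Euclidean space, which is an additional topological hypothesis.

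We will use two results of differential topology. The first is due to Wiemeler [18, Corollary 5.2]; see also Davis [4]. The second is due to Smale; see [12, §9, Proposition A].

THEOREM 1.1. *Let $C$ be a compact nice manifold with corners. Assume that each face of positive dimension, including $C$, is diffeomorphic to a closed ball after its corners are rounded. Let $\mathcal P$ be a simple polytope of the same dimension. Then every isomorphism between the sets of faces of $\mathcal P$ and $C$, ordered by inclusion, is induced by a diffeomorphism from $\mathcal P$ onto $C$.*

THEOREM 1.2. *A compact contractible smooth manifold of dimension at least $6$ with simply connected boundary is diffeomorphic to a closed ball.*

To replace "diffeomorphic" by "homeomorphic" in the hypothesis of Theorem 1.1, one would need uniqueness of the smooth structure of the $4$-ball [18, Theorem 5.5]. We will therefore identify the smooth type of each face directly.

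**1.4. Contribution of this paper.** We prove that if $(P)$ has bounds and $(Q)$ holds on $X$, then for every $\bar x\in X$ there is a diffeomorphism $\Phi$ of $\mathbb R^n$ that maps $D(\bar x)$ onto $F$ and preserves active sets (Theorem 4.1). Thus $(P)$ is equivalent to the linearly constrained problem

$$\min_d f(\Phi(d))\ ;\ g(\bar x)+g'(\bar x)d\ll0 .$$

In particular, a single linearization, which may be taken at an infeasible point of $X$, lists all the active sets of $(P)$. In contrast with [2], where the first-order hypothesis is a different one, no topological assumption is needed and inequalities are covered. Among subsets of the interior of $X$, the description is exact (Theorem 4.2).

The proof uses much less than $(Q)$. In §2 we show that, under $(LI)$, a compact component is a ball as soon as one basis is feasible for the linearizations at all its points. In §3 we obtain $\Phi$ for such a component when its linearizations are bounded and a dense set of them share one regular pattern. It follows that, for problems with bounds, a component satisfying $(LI)$ is either a curved simple polytope or violates $(Q)$ on a set of positive $(m-1)$-dimensional measure. In §5 we show that the conclusion is lost under the Mangasarian–Fromovitz form of $(Q)$, and also when a ball constraint replaces the bounds.

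These results do not contradict the convergence theorems of [1], and they say nothing when $(Q)$ is assumed on only a small part of a component. We prove that $\Phi$ exists but give no algorithm for computing it.

## 2. Feasible sets with a fixed feasible basis.

In this section $C$ is a compact component of $F$ on which $(LI)$ holds, and $B$ is a basis such that

$$B\in K(x)\quad\text{for all }x\in C.\tag{2}$$

We assume neither that $D(x)$ is bounded nor that $g'_{B\cup J}(x)$ is invertible. The technique of deforming a feasible set along a descent field is standard in Morse theory [10]. Here (2) supplies a field that can be made exactly radial near its limit point, and this will determine the smooth structure.

Suppose that $m\ge1$. Define on $C$

$$u:=-g_B,\qquad \sigma:=\sum_{i\in B}u_i\ge0 .$$

The zero set of $\sigma$ is $C_B$. If $z\in C_B$, then $(LI)$ forces $I(z)=B$, and $u$ is a diffeomorphism from a neighborhood of $z$ in $C$ onto a neighborhood of $0$ in $\mathbb R^m_+$. Hence $C_B$ is finite. By compactness there is $\varepsilon>0$ such that $U:=\{x\in C\ ;\ \sigma(x)<3\varepsilon\}$ is a disjoint union of open neighborhoods $U_z$, $z\in C_B$, with the following properties. On $U_z$ we have $I(x)\subset B$, and $u$ maps $U_z$ diffeomorphically onto $\{v\ge0\ ;\ \sum v_i<3\varepsilon\}$. At this stage $C_B$ and $U$ might be empty.

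Put $c:=(\varepsilon/m,\dots,\varepsilon/m)$. Call a direction $d$ *inward* at $x\in C$ if $g_J'(x)d=0$ and $g_i'(x)d<0$ for all $i\in I(x)$.

LEMMA 2.1. *There is a smooth vector field $\xi$ on $C$, inward at every point, such that*

$$u'\xi=c-u\ \text{ where }\sigma\le2\varepsilon,\qquad \sigma'\xi<0\ \text{ where }\sigma\ge2\varepsilon.\tag{3}$$

*Proof.* On $U$ define $\xi_0$ by $g_J'\xi_0=0$ and $u'\xi_0=c-u$. This field is inward because $c>0$, and $\sigma'\xi_0=\varepsilon-\sigma$.

Let $x\in C\setminus U$. By (2) there is $d\in D(x)$ with $\ell_B(x,d)=0$. It satisfies

$$g_J'(x)d=0,\qquad g'_{I(x)}(x)d\le0,\qquad \sigma'(x)d=-\sigma(x)<0 .$$

An inward direction exists by $(LI)$. Adding a small multiple of it to $d$, we get an inward direction $d_x$ with $\sigma'(x)d_x<0$. Let $\xi_x(y)$ be the orthogonal projection of $d_x$ onto $\ker g_J'(y)$. Since $I(y)\subset I(x)$ for $y$ near $x$, this smooth field is inward and satisfies $\sigma'\xi_x<0$ on an open neighborhood $V_x$ of $x$ in $C$. We take $V_x\subset\{\sigma>2\varepsilon\}$.

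Glue $\xi_0$ and the fields $\xi_x$ by a partition of unity subordinate to $U$ and the sets $V_x$. The result equals $\xi_0$ where $\sigma\le2\varepsilon$, and the other requirements are preserved by convex combinations. □

THEOREM 2.1. *Let $C$ be a compact component of $F$ on which $(LI)$ holds, and let the basis $B$ satisfy (2). Then $C_B$ is a single point, and $C^\delta$ is diffeomorphic to the closed $m$-ball for all small $\delta>0$.*

*Proof.* If $m=0$, then $C$ is a point and there is nothing to prove. Let $m\ge1$.

(a) The field $\xi$ is inward and $C$ is compact, so the flow $\psi_t$ of $\xi$ is defined for all $t\ge0$ and embeds $C$ in itself. On the compact set $\{\sigma\ge2\varepsilon\}$, $\sigma'\xi$ is bounded above by a negative constant. Hence for some $T>0$

$$\psi_T(C)\subset\{\sigma\le2\varepsilon\}\subset U .$$

In particular $C_B\neq\emptyset$. The connected set $\psi_T(C)$ lies in a single $U_z$. By (3), the trajectory issued from any $z'\in C_B$ satisfies $u=(1-e^{-t})c$ and stays in $U_{z'}$. Thus $C_B=\{z\}$.

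(b) By compactness there is $\eta>0$ such that $g_i'(x)\xi(x)\le-\eta$ whenever $x\in C$, $i\in I$, and $g_i(x)\ge-\eta$. Where $\beta>0$ we have

$$\frac{\beta'\xi}{\beta}=\sum_{i\in I}\frac{g_i'\xi}{g_i}.$$

Each term is bounded below, and the $i$th term tends to $+\infty$ as $g_i\to0$. Therefore $\beta'\xi>0$ wherever $\beta$ is positive and small enough. For small $\delta>0$ it follows that $C^\delta$ is a nonempty compact manifold with boundary $\{\beta=\delta\}$, and that $\xi$ points strictly into $C^\delta$ along this boundary.

(c) The map $u\circ\psi_T$ is a diffeomorphism from $C^\delta$ onto a compact $m$-dimensional submanifold $S\subset\mathbb R^m$ with boundary. A flow preserves its own field, so by (3) this map carries $\xi$ to the field $v\mapsto c-v$. The latter therefore points strictly into $S$ along $\partial S$.

Consequently $S$ is invariant under contraction toward $c$, the point $c$ is interior to $S$, and each ray from $c$ meets $\partial S$ exactly once, transversally. By the implicit function theorem,

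$$S=\{c+s\omega\ ;\ \|\omega\|=1,\ 0\le s\le R(\omega)\}$$

with $R$ smooth and positive, where $\|\cdot\|$ is the Euclidean norm. A smooth reparametrization of the rays, equal to the identity near $c$, maps this set onto a ball. □

*Remark* 2.1. Rounding corners does not change the homeomorphism type. Hence, if a compact component satisfying $(LI)$ is not homeomorphic to a ball, every basis is infeasible for the linearization at some point of that component.

## 3. A general linearization theorem.

We now apply Theorem 2.1 to all the faces of a component. The hypotheses below do not require $(Q)$ on $C$.

THEOREM 3.1. *Let $C$ be a compact component of $F$ such that, at each $x\in C$, $(LI)$ holds and $D(x)$ is bounded. Let $\bar x\in\mathbb R^n$ be regular, and assume that $K(x)=K(\bar x)$ for all $x$ in a dense subset of $C$. Then there is a diffeomorphism $\Phi$ of $\mathbb R^n$ such that*

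$$\Phi(D(\bar x))=C,\qquad I(\Phi(d))=I(\bar x,d)\quad\text{for all }d\in D(\bar x).\tag{4}$$

The argument relies on two auxiliary lemmas, which are proved after it.

*Proof.* Write $K:=K(\bar x)$ and $\mathcal P:=D(\bar x)$.

(a) Let $x\in C$, so that $0\in D(x)$. Apply parts (i) and (ii) of Lemma 3.1 to the linearization at $x$, perturbed into the linearization at a nearby point of the dense subset. This gives

$$K\subset K(x)\quad\text{and}\quad I(x)\in K\qquad\text{for all }x\in C.\tag{5}$$

In particular $C_A=\emptyset$ if $A\notin K$.

(b) Let $A\in K$, and choose a basis $B\in K$ containing $A$. By (5) and Theorem 2.1, $C_B$ is a single point $z$. Hence $C_A\ne\emptyset$.

Now treat the constraints in $A$ as equalities. Any component $E$ of $C_A$ is a compact component of the new feasible set, and $(LI)$ holds on it. The set $B\setminus A$ is a basis of the new system, and it satisfies (2) on $E$ because of (5). By Theorem 2.1, $E$ meets $C_B$ and is diffeomorphic to a ball after rounding. So every component of $C_A$ contains $z$, and $C_A$ is connected.

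The faces of $C$ are therefore the sets $C_A$, $A\in K$. By $(LI)$ each of them contains a point with $I(x)=A$, so that $C_A\subset C_{A'}$ if and only if $A'\subset A$. The faces of $\mathcal P$ are ordered in the same way. Theorem 1.1 yields a diffeomorphism $\varphi:\mathcal P\to C$ with $I(\varphi(d))=I(\bar x,d)$.

(c) It remains to extend $\varphi$. Let $\Pi$ be the orthogonal projection onto the affine hull $V=\{d\ ;\ \ell_J(\bar x,d)=0\}$ of $\mathcal P$. Extend $\varphi$ to a smooth $\mathbb R^n$-valued map on a neighborhood of $\mathcal P$ in $V$, and set

$$\Psi(d):=\varphi(\Pi d)+g_J'(\varphi(\Pi d))^t\,\ell_J(\bar x,d).$$

Then $\Psi=\varphi$ on $\mathcal P$. For $d\in\mathcal P$, $e_1\in\ker g_J'(\bar x)$, and $e_2\perp\ker g_J'(\bar x)$,

$$\Psi'(d)(e_1+e_2)=\varphi'(d)e_1+g_J'(\varphi(d))^tg_J'(\bar x)e_2 .$$

The first term lies in $\ker g_J'(\varphi(d))$ and vanishes only if $e_1=0$. The second is orthogonal to this kernel and vanishes only if $e_2=0$. So $\Psi'(d)$ is invertible. Being also injective on the compact set $\mathcal P$, $\Psi$ is a diffeomorphism from a neighborhood of $\mathcal P$ onto an open set. We take $\Phi:=\Theta\circ\Lambda$ as given by Lemma 3.2 with $\Omega=\mathbb R^n$. □

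Both lemmas are of a classical nature. The first is an elementary stability result for linear systems (cf. Robinson [14]). The second is the argument of the disc theorem (Palais [13]).

LEMMA 3.1. *Let the system $z+Gd\ll0$ have a nonempty bounded solution set $\mathcal P$ and pattern $K$, and let $\mathcal P'$ be a bounded neighborhood of $\mathcal P$. For $(\tilde z,\tilde G)$ close enough to $(z,G)$, the system $\tilde z+\tilde Gd\ll0$ and its pattern $\tilde K$ have the following properties.*

(i) *Its solutions lie in $\mathcal P'$, and $\tilde K\subset K$.*

(ii) *If $A$ is the set of inequalities of the original system that are active at some point of $\mathcal P$, and $G_{A\cup J}$ is onto, then $A\in\tilde K$.*

(iii) *If the original system is regular, then so is the perturbed one, and $\tilde K=K$.*

*Proof.* (i) Let $(z^k,G^k)\to(z,G)$ and $z^k+G^kd^k\ll0$. If $\|d^k\|\to\infty$ along a subsequence, a limit point $e$ of $d^k/\|d^k\|$ along it satisfies $Ge\ll0$. This is impossible, as $\mathcal P$ is nonempty and bounded. So $\{d^k\}$ is bounded, and its limit points lie in $\mathcal P$. A set of constraints that is active for infinitely many $k$ is active at one of these limit points. As $I$ is finite, (i) follows.

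(ii) Add to the given point the correction of least norm that makes the rows of the perturbed system indexed by $A\cup J$ vanish. The correction tends to $0$ with the perturbation, so the remaining inequalities stay strict.

(iii) Every member of $K$ is contained in a set to which (ii) applies. With (i), this gives $\tilde K=K$ and a nonempty bounded solution set. For $A\in K$ the matrix $G_{A\cup J}$ is onto, hence so is $\tilde G_{A\cup J}$. □

LEMMA 3.2. *Let $\mathcal P\subset\mathbb R^n$ be a polytope, $\Psi$ a diffeomorphism from a neighborhood of $\mathcal P$ onto an open set, and $\Omega$ an open set containing $\Psi(\mathcal P)$. Then $\Psi=\Theta\circ\Lambda$ on $\mathcal P$, where $\Lambda$ is an invertible affine map with $\Lambda(\mathcal P)\subset\Omega$, and $\Theta$ is a diffeomorphism of $\mathbb R^n$ equal to the identity outside a compact subset of $\Omega$.*

*Proof.* We may assume that $0\in\mathcal P$. Choose a bounded open convex neighborhood $O$ of $\mathcal P$ whose closure is mapped by $\Psi$ into $\Omega$. For $s\in(0,1]$ put

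$$\Psi_{s,t}(d):=\Psi(0)+\frac{\Psi(std)-\Psi(0)}{t}\quad(0<t\le1),\qquad \Psi_{s,0}(d):=\Psi(0)+s\Psi'(0)d .$$

These maps are embeddings of $O$ and depend smoothly on $(s,t)$. Their values lie in $\Omega$ if $t=1$. For a small enough $s_0$, the same holds for $s=s_0$ and all $t$.

Moving from $(s_0,0)$ to $(s_0,1)$ and then to $(1,1)$ gives an isotopy in $\Omega$ from $\Lambda:=\Psi_{s_0,0}$ to $\Psi$. Cut off its velocity field outside a compact neighborhood of the track of $\mathcal P$ and integrate (the isotopy extension theorem [8, Chapter 8]). This produces $\Theta$. □

Theorem 3.1 shows that $(Q)$ may fail on a thin set without affecting the conclusion.

COROLLARY 3.1. *Let $m\ge1$, and let $C$ be a compact component of $F$ such that, at each $x\in C$, $(LI)$ holds and $D(x)$ is bounded. Let $\Sigma$ be the set of points of $C$ where $(Q)$ fails. If $\Sigma$ has zero $(m-1)$-dimensional Hausdorff measure, then for every $\bar x\in C\setminus\Sigma$ there is a diffeomorphism of $\mathbb R^n$ satisfying (4).*

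*Proof.* By Lemma 3.1(iii), $\Sigma$ is closed and the pattern is locally constant on $C\setminus\Sigma$. This set is dense in $C$.

Work in a chart whose image is a convex, relatively open subset of $\mathbb R^m_+$. Take two distinct points of the chart outside $\Sigma$. After a small move that does not change their patterns, both are interior. The projection of $\Sigma$ along the line joining them has zero $(m-1)$-dimensional measure, so arbitrarily small translates of the segment between them avoid $\Sigma$. Hence the two patterns agree.

Thus each such chart carries a single pattern outside $\Sigma$, and overlapping charts carry the same one. As $C$ is connected, the pattern is constant on $C\setminus\Sigma$, and Theorem 3.1 applies. □

*Remark* 3.1. A polytope of dimension $m\ge1$ has at least $m+1$ facets. Suppose that $(P)$ has bounds, that $(LI)$ holds on a component $C$, and that at most $m$ of the inequalities are ever active on $C$. Then $\Sigma$ has positive $(m-1)$-dimensional measure. This covers every compact manifold of positive dimension defined by equations with independent gradients, once inactive bounds are added.

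The dimension $m-1$ is sharp. For the constraints $\|x\|^2=1$, $-2\le x_i\le2$, with $n\ge2$, the set $\Sigma$ consists of the points whose tangent hyperplane contains a vertex of the box. It is a finite union of spheres of dimension $m-1$.

## 4. A characterization for problems with bounds.

We can now answer the question of §1.1. The information at infeasible points serves to show that $F$ is nonempty and connected. For this we use the continuous Newton method, a familiar tool for existence and injectivity results (Smale [15], Gorni and Zampieri [5]).

THEOREM 4.1. *Assume that $(P)$ has bounds and that $(Q)$ holds at every point of $X$. Then*

(i) *all points of $X$ have the same pattern $K$, and for each basis $B\in K$ the map $g_{B\cup J}$ is injective on $X$ with invertible derivative;*

(ii) *for every $\bar x\in X$ there is a diffeomorphism $\Phi$ of $\mathbb R^n$ such that $\Phi(D(\bar x))=F$ and $I(\Phi(d))=I(\bar x,d)$ for all $d\in D(\bar x)$.*

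*Proof.* (a) Every point of the connected set $X$ is regular, so the pattern is constant by Lemma 3.1(iii). Fix a basis $B\in K$ and put $G:=g_{B\cup J}$. By $(Q)$, $G'(x)$ is invertible on $X$. Since $B\in K(x)$,

$$N(x):=-G'(x)^{-1}G(x)\in D(x).$$

In particular $x+N(x)\in X$. The field $N$ is smooth near the convex compact set $X$ and lies in its tangent cone, so the flow of $N$ leaves $X$ invariant for $t\ge0$. Along a trajectory,

$$G(x(t))=e^{-t}G(x(0)),\qquad g_I(x(t))\le e^{-t}g_I(x(0)).\tag{6}$$

Hence $F$ is also invariant.

(b) Each zero $z\in X$ of $G$ has an open neighborhood $O_z$ that $G$ maps diffeomorphically onto a ball centered at $0$. By (6), a trajectory that enters $O_z$ converges to $z$. By (6) and compactness, every trajectory has a zero of $G$ as a limit point, and so enters some $O_z$.

The basins of the zeros thus form a partition of $X$ into nonempty relatively open sets. Therefore $G$ has exactly one zero $z$ in $X$, and all trajectories converge to it.

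If $G(x(0))=G(y(0))$, then $G(x(t))=G(y(t))$ for all $t$. For large $t$ both points lie in $O_z$, so they coincide, and hence $x(0)=y(0)$. This proves (i).

(c) As $0=N(z)\in D(z)$, the point $z$ is feasible. Every point of $F$ is joined to $z$ within $F$ by its trajectory. So $F$ is nonempty, compact, and connected, and (ii) follows from Theorem 3.1 with $C=F$. □

For the converse, it is not enough to compose linear constraints with a diffeomorphism. The bounds must remain affine, and they could cut the linearized polytopes in a degenerate way. We avoid this by rewriting the constraints so that all these polytopes shrink.

THEOREM 4.2. *Let $X$ be a box and $S$ a subset of its interior. The following are equivalent.*

(i) *$S$ is the feasible set of a smooth system that has the bounds $X$ and satisfies $(Q)$ at every point of $X$.*

(ii) *$S$ is the image of a simple polytope, of any dimension from $0$ to $n$, under a diffeomorphism of $\mathbb R^n$.*

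*Proof.* Theorem 4.1 shows that (i) implies (ii). Assume (ii).

(a) By Lemma 3.2 we have $S=\Theta(\mathcal P)$, where $\mathcal P\subset\operatorname{int}X$ is a simple polytope and $\Theta$ is a diffeomorphism equal to the identity outside a compact set $Z\subset\operatorname{int}X$. Then $\Theta(Z)=Z$ and $\Theta(X)=X$. Let $\mathcal P'\subset\operatorname{int}X$ be a compact neighborhood of $\mathcal P$. There is $\kappa\ge1$ such that

$$\Theta(y)+\kappa^{-1}\Theta'(y)(q-y)\in\operatorname{int}X\qquad\text{for all }y\in X,\ q\in\mathcal P'.\tag{7}$$

Indeed, for $y\notin Z$ this point is $y+\kappa^{-1}(q-y)$, which is interior for every $\kappa\ge1$. For $y\in Z$, $\Theta(y)$ stays at a positive distance from the boundary of $X$, while $\Theta'(y)(q-y)$ is bounded.

(b) For $\delta>0$ define $\omega(s):=s(s^2+\delta^2)^{(\kappa-1)/2}$. This function is smooth and has the sign of $s$, and

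$$\omega'(s)=(s^2+\delta^2)^{(\kappa-3)/2}(\kappa s^2+\delta^2)>0 .$$

Moreover,

$$\kappa\,\frac{\omega(s)}{\omega'(s)}=s+e(s),\qquad e(s):=\frac{(\kappa-1)\delta^2s}{\kappa s^2+\delta^2},\qquad |e(s)|\le\sqrt\kappa\,\delta .\tag{8}$$

(c) Write $\mathcal P=\{q\ ;\ h(q)\ll0\}$ with $h$ affine, using independent equations for the affine hull and one inequality for each facet. As $\mathcal P$ is simple, this system is regular. Put

$$g_i(x):=\omega\big(h_i(\Theta^{-1}(x))\big).$$

The system $g(x)\ll0$ describes $S$. Let $x=\Theta(y)$ with $y\in X$, and make the invertible affine change of unknown $d=\kappa^{-1}\Theta'(y)(q-y)$. By (8),

$$\ell_i(x,d)=\kappa^{-1}\omega'(h_i(y))\,\big[h_i(q)+e(h_i(y))\big].$$

Up to positive factors on its rows, the linearized system is therefore $h(q)\ll0$ with each constant term perturbed by at most $\sqrt\kappa\,\delta$. By Lemma 3.1, for a small $\delta$ independent of $y$, it is regular and its solutions $q$ lie in $\mathcal P'$.

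By (7), all its solutions $d$ satisfy $x+d\in\operatorname{int}X$. Appending the bounds thus changes neither $D(x)$ nor any active set, and (i) holds. □

## 5. Weaker hypotheses.

The Mangasarian–Fromovitz counterpart of $(Q)$ at a point $x$ is

$$(MF)\qquad g_J'(x)\text{ is onto, and }\ \ell_J(x,d)=0,\ \ell_I(x,d)<0\ \text{ for some }d .$$

It is implied by $(Q)$. When there is only one inequality the two are equivalent. Indeed, if the gradient of that inequality is a combination of the rows of $g_J'(x)$, then its linearization is constant on $\{d\ ;\ \ell_J(x,d)=0\}$, and by $(MF)$ it is never active there.

With bounds, $(MF)$ still restricts the topology of $F$.

PROPOSITION 5.1. *If $(P)$ has bounds and $(MF)$ holds at every point of $X$, then $F$ is nonempty and contractible.*

*Proof.* Near each point of $X$, a direction as in $(MF)$ can be chosen smoothly, by a correction of least norm. A partition of unity gives a smooth field $\xi$ near $X$ and $\eta>0$ such that $\ell_J(x,\xi(x))=0$ and $\ell_i(x,\xi(x))\le-\eta$ for $x\in X$, $i\in I$. As in the proof of Theorem 4.1, its flow $\psi_t$ leaves $X$ invariant, and

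$$g_J(\psi_t(x))=e^{-t}g_J(x),\qquad g_i(\psi_t(x))\le e^{-t}g_i(x)-\eta(1-e^{-t}),\quad i\in I .$$

So $F$ is invariant. By compactness the set $Y:=\{x\ ;\ g_J(x)=0,\ g_i(x)\le-\eta,\ i\in I\}$ is nonempty, and $\psi_t(X)$ lies in any given neighborhood of $Y$ for large $t$.

On a small neighborhood of the compact set $Y$, the nearest point projection $\Pi$ onto $\{g_J=0\}$ is well defined and continuous, with values in $F$. For large $T$ we obtain a continuous map $\Pi\circ\psi_T:X\to F$. Its restriction to $F$ is $\psi_T$, which is homotopic in $F$ to the identity. This restriction factors through the convex set $X$, so it is also homotopic to a constant. □

The next result shows that every compact contractible smooth manifold occurs. It uses the classical idea of multiplying a contractible manifold by a Euclidean factor, as is done in [2]. To accommodate the bounds we also need the equations to be homogeneous outside a ball.

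THEOREM 5.1. *Let $W$ be a compact contractible smooth manifold with boundary, of dimension $m\ge1$, and let $n\ge\max(m+3,6)$. Then there are a smooth map $G:\mathbb R^n\to\mathbb R^{n-m}$ and $R>1$ such that*

(i) *the system $G(x)=0$, $-R\le x_i\le R$ $(1\le i\le n)$ satisfies $(MF)$ at every $x\in\mathbb R^n$, and its feasible set is homeomorphic to $W$;*

(ii) *the system $G(x)=0$, $\|x\|^2\le R^2$ satisfies $(Q)$ at every $x\in\mathbb R^n$, and its feasible set is diffeomorphic to $W$.*

*Proof.* (a) Prolong a collar $\partial W\times(0,1]$ of $W$ to $\partial W\times(0,\infty)$. Call the resulting manifold $\hat W$ and the collar coordinate $\tau$. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(0,1/4]$ and $\chi=1$ on $[1/2,\infty)$. Define the function $\rho:=\chi(\tau)\tau^2$ and the field $\zeta:=\chi(\tau)\tau\,\partial/\partial\tau$, both extended by zero to $\hat W$. On $M:=\hat W\times\mathbb R^{n-m}$ put

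$$\nu(w,z):=\rho(w)+\|z\|^2,\qquad E(w,z):=(\zeta(w),z).$$

The function $\nu$ is proper, the field $E$ is complete, and $\nu'E>0$ where $\nu>1/4$. Hence $Y:=\{\nu\le1\}$ is a compact $n$-manifold with boundary, and the flow of $E$ identifies $M\setminus\operatorname{int}Y$ with $\partial Y\times[0,\infty)$. So $Y$ is a deformation retract of $M$ and is contractible.

The submanifold $\partial W\times\{0\}$ has codimension $n-m\ge3$ in $\partial Y$. Its complement is diffeomorphic to $\operatorname{int}W\times S^{n-m-1}$, which is simply connected. By general position $\partial Y$ is simply connected.

(b) Theorem 1.2 gives a diffeomorphism from the closed unit ball of $\mathbb R^n$ onto $Y$. By uniqueness of collars [8, Chapter 8], we may assume that it carries the radial field $x\mapsto x$ to $E$ near the boundary. Extend it along the two flows to a diffeomorphism $\Gamma:\mathbb R^n\to M$, and let $G$ be the $z$-component of $\Gamma$. Then $G'(x)$ is onto for all $x$, and

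$$G'(x)x=G(x)\qquad\text{if }\|x\|\ge1 .\tag{9}$$

(c) Put $d(x):=-x$ if $\|x\|\ge1$. Otherwise let $d(x)$ be the solution of least norm of $G(x)+G'(x)d=0$. By (9), this equation holds in both cases. The map $x\mapsto x+d(x)$ is bounded, so we can choose $R>1$ with $\|x+d(x)\|<R$ for all $x$. Then $d(x)$ satisfies the linearized bounds strictly, and also

$$\|x\|^2-R^2+2x^td(x)\le\|x+d(x)\|^2-R^2<0 .$$

Both systems therefore satisfy $(MF)$ everywhere. The second has a single inequality, so it satisfies $(Q)$.

(d) The part of $G^{-1}(0)$ in the unit ball is diffeomorphic to $W$. By (9), the rest consists of the outward rays issued from its boundary. Each feasible set is obtained by cutting these rays at a positive length, which is continuous in case (i) and constant in case (ii). It is thus $W$ with a collar attached, and the conclusion follows. □

Mazur [11] constructed a compact contractible smooth $4$-manifold whose boundary is not simply connected. It is not homeomorphic to any polytope. By Theorem 5.1, already with seven variables, Theorem 4.1(ii) fails if $(Q)$ is replaced by $(MF)$ or if the bounds are replaced by a ball constraint, even when only a homeomorphism is sought.
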